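# Complete causal discovery from multiple models of the same variables, in polynomial time for any fixed number of ambiguous edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider experiments that observe the same $n$ variables of one acyclic causal system, each with its own unknown hidden confounders. Assuming faithfulness, exact (in)dependence models and no selection bias, we show how to find all causal and noncausal relations that the experiments jointly entail. Call an edge of a model ambiguous if it is missing from another model and its ends have a common neighbor that could mediate between them. For $k$ models of maximum degree $\Delta$ with $m$ ambiguous edges in total, the algorithm takes time $2^{4m^2}(2\Delta)^m(nk)^{O(1)}$. This is polynomial for every fixed $m$, however dense or confounded the system is. Under the Exponential Time Hypothesis, no complete method runs in time $f(m)\,n^{o(m)}$, even for two models.

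## 1 Introduction

Studies of the same system often report different dependencies, because each is exposed to different outside influences. Claassen and Heskes (2010a) modeled this as an invariant causal system in a changing external context, and asked which causal relations can be inferred from the resulting models. They gave three sound rules whose conclusions carry over between experiments, and developed the approach into the MCI algorithm (Claassen and Heskes, 2010b). The three rules can miss entailed relations (Example 1). When, then, can all entailed relations be found efficiently?

For a single model, complete orientation rules are known (Zhang, 2008b; Claassen and Heskes, 2011). Methods based on satisfiability combine several data sets (Hyttinen et al., 2013; Triantafillou and Tsamardinos, 2015), but they assume one underlying pattern of confounding and have no polynomial time guarantee. Joint Causal Inference (Mooij et al., 2020) works with pooled data and explicit context variables. A recent result suggests that little is possible: adding just one known arrowhead to a single model makes complete inference NP-hard (Wang and Zhou, 2026).

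We show that information supplied by entire experiments on the same variables behaves better. Any number of them can be combined completely in polynomial time, provided the number of ambiguous edges is bounded (Theorem 4). Their other disagreements, on adjacencies or orientations, are unrestricted. Under the Exponential Time Hypothesis, the exponent must grow linearly with this number (Theorem 5).

Sections 4 and 5 reduce the problem to ordering the variables. Section 6 contains the main step, which allows an order to be checked one node at a time. Section 7 gives the algorithm and the lower bound.

## 2 Graphical model preliminaries

A *mixed graph* has arcs $X\to Y$ and bidirected edges $X\leftrightarrow Y$, and no directed cycle. A pair of nodes may carry both kinds of edge. A bidirected edge stands for a hidden common parent, and the *model* of the graph is the resulting set of d-separations among its nodes. Every node is its own ancestor. We write $X\Rightarrow Y$ if $X$ is an ancestor of $Y\ne X$.

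A path is *into* an end node if it has an arrowhead there, and *out of* it otherwise. A *collider path* is a path on which every inner node is a collider. A collider walk between distinct nodes reduces to a collider path by cutting out loops. An *inducing path* is a collider path on which every inner node is an ancestor of an end node.

We use the following facts (Verma and Pearl, 1990; Spirtes and Richardson, 1997; Richardson and Spirtes, 2002; Richardson, 2003).

* **(F1)** A DAG with hidden nodes has a latent projection: a mixed graph on the observed nodes with the same separations and ancestral relations among them. Its arcs correspond to directed paths whose inner nodes are hidden.
* **(F2)** Two nodes cannot be separated iff an inducing path joins them. If $\mathbf S\supseteq\{X,Y\}$ is closed under ancestors, then $\mathbf S\setminus\{X,Y\}$ separates $X$ and $Y$ iff no collider path within $\mathbf S$ joins them.
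* **(F3)** Each mixed graph has a maximal ancestral graph (MAG) with the same model and ancestral relations, whose edges join the inseparable pairs. Two MAGs with the same edges have the same model iff they agree on the collider status in every unshielded triple and on every path that is discriminating in both. In either configuration, the node in question is a noncollider iff it belongs to any given set that separates the two ends.

Two consequences of (F3) will be used. First, mixed graphs have the same model if they have the same inseparable pairs and each other pair has a set that separates it in both. Second, for an unshielded triple $X-Z-Y$, the model determines whether $Z$ is an ancestor of at least one of $X,Y$.

A model is represented by its *complete partial ancestral graph* (CPAG). It has the edges of the MAGs with that model, the edge marks common to all of them, and circles elsewhere. It can be computed in polynomial time from a mixed graph, using the rules of Zhang (2008b). Adjacency will refer to the CPAG. A path is *possibly directed* if none of its edges has an arrowhead at the earlier node. Thus an edge is possibly directed iff it is an arc in some graph with that model.

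The next observations are familiar from the study of visible edges (Zhang, 2008a).

**Lemma 1.** *In a mixed graph:*

*(a) If an inducing path between $Z$ and $Y$ starts with $Z\to T$, then $Z\Rightarrow Y$. If also $T\neq Y$, then $T\Rightarrow Y$ and the rest of the path is an inducing path into both $T$ and $Y$.*

*(b) If $W\ne Y$ are joined to $Z$ by inducing paths into $Z$, and $Z\Rightarrow Y$, then $W$ and $Y$ are adjacent.*

*Proof.* (a) If $T\ne Y$, it is a collider and an ancestor of $Z$ or $Y$, and acyclicity excludes $Z$. So all nodes of the path are ancestors of $Y$, and the rest of the path is inducing. By the same argument it cannot be out of $Y$, since that would give $Y\Rightarrow T$. (b) The two paths form a collider walk through ancestors of $W$ and $Y$. ∎

## 3 Modeling the experiments

### 3.1 System and context

Following Claassen and Heskes (2010a), a *system* is a causal DAG, possibly with hidden nodes. A *context* adds independent hidden nodes with arcs into the system. Each of $k$ experiments observes the same set $\mathbf V$ of $n$ system variables in its own context. We assume the causal Markov and faithfulness conditions and no selection bias. The input consists of the CPAGs $P_1,\dots,P_k$ of the experiments.

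Context nodes have no parents, so the latent projections of all experiments have the same arcs. Conversely, any bidirected edge can be produced by a context node. The following definition therefore captures exactly the possible explanations of the input.

**Definition 1.** A *solution* is a DAG $D$ on $\mathbf V$ such that, for each $i$, adding some bidirected edges to $D$ gives a graph $G_i$ with CPAG $P_i$. A statement $X\Rightarrow Y$ or $X\not\Rightarrow Y$ is *entailed* if it holds in every solution.

**Example 1.** Take the system $W\leftarrow Z\to A\to B\to Y$. The first context is empty, and the second adds $Z\leftrightarrow Y$.

In any solution, the first model excludes an arc between $Z$ and $Y$. As they have no common neighbor, Lemma 1(a) shows that their inducing path in $G_2$ is into $Z$. Suppose $Z\not\Rightarrow W$. Then the inducing path between $W$ and $Z$ is also into $Z$, and the unshielded noncollider $W-Z-Y$ gives $Z\Rightarrow Y$. This contradicts Lemma 1(b), so $Z\Rightarrow W$ is entailed.

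The three rules of Claassen and Heskes cannot derive this. The chain $W\to Z\to A\to B\to Y$ has the first model, and adding the arc $Z\to Y$ gives the second without changing any ancestral relation. The rules only conclude ancestral statements and the absence of certain directed paths, so the chain satisfies all their conclusions.

### 3.2 Ambiguous edges

An edge is *shared* if it occurs in every $P_i$. An arc $U\to V$ is a *candidate* if $UV$ is shared and every $P_i$ has a possibly directed path from $U$ to $V$. All arcs of a solution are candidates.

Write $U\preceq V$ if $V$ can be reached from $U$ by zero or more candidate arcs. Possibly directed paths can be concatenated, so:

$$\text{if } UV \text{ is shared and } U\preceq V,\text{ then } U\to V \text{ is a candidate.}\tag{1}$$

**Definition 2.** An edge of $P_i$ is *ambiguous* if it is not shared and its ends can be named $Z,Y$ so that $Z\preceq T\preceq Y$ for some common neighbor $T$ in $P_i$. Let $m$ be the number of ambiguous edges, summed over the models.

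**Example 2.** In the system $Z\to T\to Y$, a context can make $Z$ and $Y$ adjacent by confounding $Z$ with $Y$, or by confounding $T$ with $Y$. An ambiguous edge leaves open which of these happened.

## 4 Forbidden paths in a single model

Let $\Pi_i(X,Y)$ consist of $X$, $Y$ and all nodes with a possibly directed path in $P_i$ to one of them. If $V\in\Pi_i(X,Y)$ and $U\preceq V$, then $U\in\Pi_i(X,Y)$.

**Lemma 2.** *If $X,Y$ are nonadjacent in $P_i$, then $\Pi_i(X,Y)\setminus\{X,Y\}$ separates them in model $i$.*

*Proof.* Suppose $\mathbf W$ separates $X$ and $Y$. Call $Z\notin\mathbf W\cup\{X,Y\}$ *opening* if $\mathbf W\cup\{Z\}$ does not separate them. In any graph with this model, an opening node is not an ancestor of $\mathbf W\cup\{X,Y\}$ (Claassen and Heskes, 2010a, Theorem 2).

Let $Z$ be opening and $Z\Rightarrow Z'$ in such a graph. A path that is unblocked given $\mathbf W\cup\{Z\}$ consists of ancestors of $\mathbf W\cup\{X,Y,Z\}$. It therefore avoids $Z'$ and is unblocked given $\mathbf W\cup\{Z'\}$. So $Z'$ is opening too.

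Being opening depends only on the model, so the property passes along every possibly directed edge. Hence no node of $\Pi_i(X,Y)$ is opening. By (F2), the other ancestors of $X,Y$ in any graph with this model form a separating set inside $\Pi_i(X,Y)$. The remaining nodes can now be added one at a time. ∎

**Definition 3.** A *forbidden path* for model $i$ is a collider path within $\Pi_i(X,Y)$ between nodes $X,Y$ that are nonadjacent in $P_i$.

**Theorem 1.** *A mixed graph $G$ whose arcs are candidates has CPAG $P_i$ iff it has no forbidden path for model $i$ and every pair adjacent in $P_i$ is joined by an inducing path in $G$.*

*Proof.* Each $\Pi_i(X,Y)$ is closed under ancestors in $G$. By (F2), there is no forbidden path iff the sets in Lemma 2 also separate in $G$. Necessity follows from Lemma 2 and (F2). For sufficiency, $G$ and model $i$ have the same inseparable pairs and a common separating set for each other pair, so (F3) applies. ∎

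## 5 From causal systems to orders

Once the ambiguous edges have been explained, it is enough to search over linear orders of $\mathbf V$.

**Definition 4.** A *scenario* makes one of two choices for each ambiguous edge of each $P_i$.

1. Declare the edge *imposed* in model $i$.
2. Name its ends $Z,Y$, and choose a common neighbor $T$ such that $Z\to T$ is a candidate and $T\preceq Y$. In model $i$, declare $TY$ *imposed* and $Z\to Y$ an *induced arc*. Add the *requirement* $T\Rightarrow Y$.

A linear order $<$ *respects* the scenario if $Z<T$ and $Z<Y$ for each choice of the second kind. For such an order, let $D_<$ consist of all candidates $U\to V$ with $U<V$. Let $H_i$ consist of:

* the arcs of $D_<$ and the induced arcs of model $i$;
* a bidirected edge on each imposed edge of model $i$;
* a bidirected edge on each edge of $P_i$ that carries no arc.

The order is *valid* if all requirements hold in $D_<$ and no $H_i$ has a forbidden path for model $i$.

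The graph $H_i$ joins exactly the pairs adjacent in $P_i$. Each of its arcs $U\to V$ satisfies both $U<V$ and $U\preceq V$.

**Theorem 2.** *If $<$ is valid for some scenario, then $D_<$ is a solution. Conversely, every topological order $<$ of a solution $D$ is valid for some scenario, and $D\subseteq D_<$.*

*Proof.* Let $<$ be valid, and delete the induced arcs from $H_i$. The remaining arcs are those of $D_<$. The ends of each deleted arc are still joined by the inducing path $Z\to T\leftrightarrow Y$. Theorem 1 shows that the resulting graph has CPAG $P_i$.

Conversely, let $D$ be a solution with graphs $G_i$. Clearly $D\subseteq D_<$. For an ambiguous edge of $P_i$, make the first choice if $G_i$ has an inducing path into both its ends. Otherwise there is an inducing path out of one end $Z$, starting with $Z\to T$. Here $T$ is not the other end, as the edge is not shared. By Lemma 1(a), the second choice can be made with this $T$. The order respects the resulting scenario, and the requirements hold already in $D$.

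We claim that for each edge of $H_i$, the graph $G_i$ has an inducing path between its ends with at least the same arrowheads at those ends.

* For an arc $U\to V$, we have $V\not\Rightarrow U$ in $D$, so every inducing path between them is into $V$.
* For an imposed bidirected edge, the claim holds by construction and Lemma 1(a).
* For any other bidirected edge $UV$, suppose an inducing path is out of $U$. Then $U\Rightarrow V$ in $D$. If $UV$ is shared, (1) puts $U\to V$ in $D_<$. If not, Lemma 1(a) makes $UV$ ambiguous, so it is imposed or carries an induced arc. Both cases are contradictions.

A forbidden path of $H_i$ would thus expand to a collider walk in $G_i$ through ancestors of its nodes. This walk stays in the same set $\Pi_i(X,Y)$, contrary to Theorem 1. ∎

Requirements can be checked locally, by the usual propagation along unshielded paths (Zhang, 2008b). Call a walk along candidate arcs *forced* if, for any two consecutive arcs $U\to V\to W$, we have $U\ne W$ and $UW$ is not a shared edge.

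**Lemma 3.** *Suppose $<$ respects a scenario and no $H_i$ has a forbidden path. Then $X\Rightarrow Y$ in $D_<$ iff some forced walk from $X$ to $Y$ has its second node after $X$.*

*Proof.* A shortest directed path in $D_<$ is forced, by (1). Conversely, let $U\to V\to W$ lie on a forced walk, with $U<V$. In some $P_j$ the nodes $U,W$ are nonadjacent, and $V\in\Pi_j(U,W)$. An arrowhead at $V$ on $VW$ would give a forbidden path in $H_j$. So $V\to W$ is in $H_j$, and $V<W$. By induction the entire walk lies in $D_<$. ∎

## 6 Identifying forbidden paths

We want to build a valid order from the last node to the first. The obstacle is that a forbidden path may depend on the positions of many nodes at once. This section removes that obstacle. Throughout, fix a scenario and a model $i$, and consider orders that respect the scenario.

### 6.1 Hard and soft arrowheads

For adjacent $U,V$, write $U\ast\!\!\to V$ if some edge of $H_i$ between them has an arrowhead at $V$. If this fails, then $V\to U$ is in $H_i$. If it holds in both directions, then $U\leftrightarrow V$ is in $H_i$.

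The arrowhead $U\ast\!\!\to V$ is *hard* if $UV$ is imposed, or if $V\to U$ is neither a candidate nor an induced arc. Hard arrowheads are present for every order. Any other arrowhead $U\ast\!\!\to V$ is present iff $U<V$. In that case we call it *soft*, and $V\to U$ is a candidate. An edge is *plain* if it is not imposed and both its arrowheads are hard.

**Lemma 4.** *Let $Z\preceq T\preceq Y$ form a triangle in $P_i$. If $Y\ast\!\!\to Z$ and $ZY$ is not imposed, then $Y<Z$. If moreover $Z\leftrightarrow Y$, its arrowhead at $Z$ is soft.*

*Proof.* The claim is clear for an arc $Y\to Z$. Otherwise the edge is bidirected and carries no arc. It is then not ambiguous, so it is shared. By (1), $Z\to Y$ is a candidate. As this arc is absent, $Y<Z$. ∎

An order is *sorted with front* $\mathbf F$ if $\mathbf F$ is an initial segment and, within each of $\mathbf F$ and $\mathbf V\setminus\mathbf F$, we have $U<V$ whenever $U\preceq V$ and $V\not\preceq U$. For such an order:

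$$\text{if } C\leftrightarrow T \text{ is soft at } C,\text{ then } T\not\preceq C,\quad T\in\mathbf F,\quad C\notin\mathbf F.\tag{2}$$

Indeed, $C\to T$ is a candidate, $T<C$, and the edge carries no arc. So (1) gives $T\not\preceq C$, and the two nodes cannot lie in the same part.

### 6.2 Links

For $B\preceq S$, let $\mathbf K(B,S)$ be the set of nodes reachable from $B$ by plain edges without leaving $\{V:V\preceq S\}$. It includes $B$. Let $\mathbf K^+(B,S)$ consist of these nodes and all $U$ for which $U\ast\!\!\to V$ is hard, $UV$ is not imposed, and $V\in\mathbf K(B,S)$. Neither set depends on the order.

A *key pair* is a pair $(B,S)$ with $B\preceq S$, both ends of imposed edges of model $i$ (not necessarily the same edge). Its *region* is $\{V\in\mathbf K^+(B,S):V\preceq S\}$. A *labeling* marks each key pair *open* or *closed*. The intended meaning of closed is that the region lies inside the front. It turns out that we need to know only whether a region leaves the front, and not where.

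**Definition 5.** Given a labeling and a set $\mathbf F$, an open key pair $(B,S)$ gives a *link* between $B$ and $T\neq B$, with *tag* $S$, if:

1. $T\in\mathbf F$ and $B\preceq T\preceq S$;
2. $B\in\mathbf F$ or $T\not\preceq B$;
3. every node of $\mathbf K^+(B,T)\setminus\{T\}$ is adjacent to $T$.

A *test path* for a node $C$ and a set $\mathbf L$ is a collider path within $\Pi_i(X,Y)$, between nonadjacent $X,Y$, built from edges of $P_i$ and links with tags in $\Pi_i(X,Y)$. At inner nodes it may use only the following arrowheads: those of links, which count as bidirected; hard arrowheads; and arrowheads $U\ast\!\!\to C$ with $U\notin\mathbf L$.

The existence of a test path is decided by a graph search for each pair $X,Y$. Write $\mathbf L_C$ for the set of nodes after $C$ in the order.

**Theorem 3.** *Let $\mathbf F$ be an initial segment of $<$.*

*(a) Suppose no open key pair has its region inside $\mathbf F$. If some $(C,\mathbf L_C)$ has a test path, then $H_i$ has a forbidden path.*

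*(b) Suppose $<$ is sorted with front $\mathbf F$, and every closed key pair has its region inside $\mathbf F$. If $H_i$ has a forbidden path, then some $(C,\mathbf L_C)$ has a test path.*

*Proof of (a).* Apart from links, all arrowheads used by a test path are present in $H_i$. So it suffices to join the ends $B,T$ of a link with tag $S$ by a bidirected walk in $H_i$ through nodes $\preceq S$.

If $B\notin\mathbf F$, then $B$ is adjacent to $T$, with $T<B$ and $T\not\preceq B$. Neither arc is possible, so $B\leftrightarrow T$.

Let $B\in\mathbf F$. As the region leaves $\mathbf F$, there is a path $B=N_0,\dots,N_l$ of nodes $\preceq S$ on which only $N_l$ is outside $\mathbf F$. Its edges are not imposed, each arrowhead $N_{s+1}\ast\!\!\to N_s$ is hard, and all edges but possibly the last are plain. The last is also bidirected, since $N_{l-1}<N_l$.

Suppose $s<l$ and $N_0,\dots,N_s$ are all $\preceq T$ and distinct from $T$, as holds for $s=0$. Then $N_s,N_{s+1}\in\mathbf K^+(B,T)$. If $N_{s+1}=T$ or $N_{s+1}\leftrightarrow T$, we are done. Otherwise condition 3 gives an arc between them. An arc $T\to N_{s+1}$ would make $N_{s+1}\ast\!\!\to N_s$ soft, by Lemma 4. Hence $N_{s+1}\to T$. Then $N_{s+1}\preceq T$ and $N_{s+1}\in\mathbf F$, so $s+1<l$ and we can continue. As the path is finite, we obtain the required walk.

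*Proof of (b).* We start as in the analysis of minimal collider paths (Zhao et al., 2005; Ali et al., 2009). Let $\pi$ be a shortest forbidden path of $H_i$, over all pairs of ends. If two nonconsecutive nodes of $\pi$ are adjacent, jumping between them cannot give a collider path. This yields the *chord rule*: one of the two is an inner node of $\pi$ and has an arc to the other.

*Step 1: two kinds of node.* Let $C$ be an inner node with a soft arrowhead from a neighbor $T$ on $\pi$, and let $Q$ be its other neighbor. Then:

$$C\preceq T,\quad T<C,\quad\text{and if } T \text{ is inner, } C\leftrightarrow T \text{ is soft at } C.\tag{3}$$

If $T$ is inner, $T\to Q$, and $CQ$ is not imposed, then Lemma 4 shows that (3) also holds for $Q$. In that case exchange the names $T$ and $Q$.

Let $Q_0=C,\ Q_1=Q,\ Q_2,\dots$ follow $\pi$ away from $T$. Take $j\ge0$ maximal such that $Q_1,\dots,Q_j$ are inner nodes with arcs to $T$.

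If $Q_{j+1}$ is not adjacent to $T$, the subpath between them is forbidden, so it is all of $\pi$. All other inner nodes then precede $T$, and $T<C$. So $C$ is the last inner node in the order. Call such a $C$ *terminal*. There is at most one.

Otherwise the chord rule shows that $T$ is inner and $T\to Q_{j+1}$. The edge $Q_jQ_{j+1}$ must be imposed. For $j=0$ this follows from our choice of names, as an exchange would have given $j\geq1$. For $j\ge1$ it follows from Lemma 4, because $Q_j<T<Q_{j+1}$.

*Step 2: a nonterminal node gives an open key pair.* By (2) and (3), we have $T\not\preceq C$, $C\notin\mathbf F$, and $T,Q_1,\dots,Q_j\in\mathbf F$. Let $h\geq 0$ be least such that $Q_hQ_{h+1}$ is imposed. Put $B=Q_h$ and $S=Q_{j+1}$. Then $(B,S)$ is a key pair with $B\preceq T\preceq S$.

If $h=0$, then $C=B$. If $h\ge1$, the edges from $Q_1$ to $Q_h$ are plain by (2). Also, $CQ_1$ is not imposed, and $C\ast\!\!\to Q_1$ is hard since $Q_1<C$. Either way $C$ is in the region of $(B,S)$, so this pair is open. Conditions 1 and 2 of Definition 5 hold for $T$.

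Suppose condition 3 fails at a node $U$. Then $U\neq B$, since $B$ is adjacent to $T$. There is a collider walk from $U$ through $\mathbf K(B,T)$ to $B$, and on along $\pi$ through $C$ to $T$. Its inner nodes are $\preceq T$, and its arrowheads at inner nodes other than $C$ are hard. It reduces to a test path for $(C,\mathbf L_C)$, and we are done.

*Step 3: rerouting.* We may now assume that each nonterminal $C$ gives a link between its nodes $B$ and $T$. The tag $S$ lies on $\pi$, so the link may be used between the ends of $\pi$.

If $h=0$, replace $C\leftrightarrow T$ by the link. The other edge of $\pi$ at $C$ is imposed. If $h\ge1$, replace $Q_1\leftrightarrow C\leftrightarrow T$ by the plain edges from $Q_1$ to $B$, followed by the link.

Each replaced edge joins $C\notin\mathbf F$ to a node of $\mathbf F$. Different nodes $C$ therefore replace different edges, and all replacements can be made together. The result is a collider walk whose only inner node with a soft arrowhead, if any, is the terminal node. It reduces to a test path for that node, or for an arbitrary node if there is none. ∎

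## 7 Causal relations from multiple models

### 7.1 A complete algorithm

A *query* consists of two disjoint sets $\mathbf X,\mathbf Y$, possibly empty, and a list of positive statements "$Z$ causes at least one member of $\mathbf W$". It asks for a solution that satisfies the list and in which no member of $\mathbf X$ causes a member of $\mathbf Y$.

Fix a scenario and a labeling for each model, and add the scenario's requirements to the list. A node $C$ is *ready* for $(\mathbf L,\mathbf F)$ if:

1. whenever $C$ is the node $Z$ in a choice of the second kind, the corresponding $T$ and $Y$ are in $\mathbf L$;
2. for each statement that $C$ causes a member of $\mathbf W$, some forced walk from $C$ to $\mathbf W$ has its second node in $\mathbf L$;
3. no model has a test path for $(C,\mathbf L)$, with the links given by $\mathbf F$.

Readiness can be tested in polynomial time. It is preserved when $\mathbf L$ grows or $\mathbf F$ shrinks. It depends on $\mathbf L$ only through the nodes $V\in\mathbf L$ with $C\preceq V$.

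The algorithm removes ready nodes greedily, in the manner of Dor and Tarsi (1992), and enlarges the front whenever it gets stuck.

```
Algorithm 1: Causal inference from multiple models
Input:  CPAGs P1,...,Pk on V, and a query
Output: a solution satisfying the query, or "none"

 1: for all scenarios and all labelings do
 2:    F ← Y ∪ (regions of all closed key pairs)
 3:    repeat
 4:       L ← ∅
 5:       while some C ∉ L ∪ F is ready for (L,F): add C to L
 6:       F ← V \ L
 7:    until line 6 leaves F unchanged
 8:    while some C ∉ L is ready for (L,F): add C to L
 9:    if L = V and X ∩ F = ∅ then
10:       order V by reverse time of addition to L
11:       sort this order with front F, and return D_<
12: return "none"
```

In line 11, each of $\mathbf F$ and $\mathbf V\setminus\mathbf F$ is arranged by a topological order of the strong components of the candidate arcs. Nodes in the same part and component keep their relative order.

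**Theorem 4.** *For CPAGs on a common set of variables, with maximum degree at most $\Delta\geq1$ and $m$ ambiguous edges, Algorithm 1 returns a solution satisfying the query iff one exists. Its running time is $2^{4m^2}(2\Delta)^m$ times a fixed polynomial in the input size.*

*Proof.* Suppose the algorithm reaches line 10. Then $\mathbf F$ is an initial segment, and every $C$ is ready for $(\mathbf L_C,\mathbf F)$. Sorting preserves $C<V$ whenever $C\preceq V$, so it preserves readiness. By condition 1, the sorted order respects the scenario.

As $\mathbf F$ never shrinks, it contains $\mathbf Y$ and all closed regions. Condition 3 and Theorem 3(b) exclude forbidden paths. Condition 2 and Lemma 3 then give all positive statements, including the requirements. By Theorem 2, $D_<$ is a solution. All of $\mathbf X$ comes after all of $\mathbf Y$, so it satisfies the query.

Conversely, let a solution $D$ satisfy the query. Let $\mathbf F^*$ be the set of ancestors of $\mathbf Y$ in $D$; it is disjoint from $\mathbf X$. Take a topological order $<^*$ of $D$ that starts with $\mathbf F^*$, and a scenario for which it is valid (Theorem 2). Label a key pair closed iff its region lies in $\mathbf F^*$. The positive statements hold in $D_{<^*}\supseteq D$. By Lemma 3 and Theorem 3(a), every $C$ is ready for $(\mathbf L^*_C,\mathbf F^*)$, where $\mathbf L^*_C$ is the set of nodes after $C$ in $<^*$.

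For this scenario and labeling, $\mathbf F\subseteq\mathbf F^*$ holds at line 2, and we claim that it persists. If line 5 stopped with a node outside $\mathbf F^*$ unplaced, take the $<^*$-last such node $C$. Then $\mathbf L_C^*\subseteq\mathbf L$, so $C$ is ready, a contradiction. The same argument, applied to the $<^*$-last unplaced node, shows that line 8 places all nodes. Hence line 9 succeeds.

Each ambiguous edge allows at most $1+2(\Delta-1)$ choices. A model with $m_i$ ambiguous edges has at most $m_i$ imposed edges and $4m_i^2$ key pairs. So line 1 has at most $(2\Delta)^m2^{4m^2}$ iterations. Each takes polynomial time, as $\mathbf F$ grows at most $n$ times. ∎

**Corollary 1.** *For $k$ CPAGs on the same $n$ variables, one can decide whether a solution exists and find all entailed statements $X\Rightarrow Y$ and $X\not\Rightarrow Y$ in time $2^{4m^2}(2\Delta)^m(nk)^{O(1)}$. Any list of positive statements can be included as background knowledge, at a cost polynomial in its length.*

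*Proof.* The empty query decides existence. The statement $X\Rightarrow Y$ is entailed iff the query with $\mathbf X=\{X\}$ and $\mathbf Y=\{Y\}$ fails. The statement $X\not\Rightarrow Y$ is entailed iff the query with the positive statement $X\Rightarrow Y$ fails. Background knowledge is added to each query. ∎

In particular, $m=0$ if all models have the same adjacencies, or if no unshared edge lies in a triangle. Example 1 is of the second type. There $Z\leftrightarrow Y$ is plain, so $Z$ is not ready until $W$ and $A$ have been placed. In turn, $A$ must wait for $B$, and $B$ for $Y$. The algorithm thus finds every causal relation of the system.

### 7.2 The exponent is necessary

The Multicolored Clique problem gives a graph $\Gamma$ whose vertices are partitioned into $q$ nonempty classes, and asks for a clique with one vertex from each. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(q)|\Gamma|^{o(q)}$ for any computable $f$ (Cygan et al., 2015, Chapter 14).

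**Theorem 5.** *Under ETH, no algorithm decides whether a causal relation is entailed in time $f(m)\,n^{o(m)}$, for any computable $f$. This holds even for two CPAGs on the same variables, supplied with a solution, whose adjacencies differ only in the $m$ ambiguous edges.*

*Proof.* Create nodes $U,U',X,W$, nodes $Z_j,Y_j$ for each class $j$, and nodes $E_v,A_v$ for each vertex $v$. Below, $j$ denotes the class of $v$. Let $D$ have the arcs

$$U,U'\to Z_j,\qquad U,X\to E_v,\qquad E_v,Z_j\to A_v,$$
$$E_v,A_v\to Y_j,\qquad U,X,Z_j,E_v,A_v\to W.$$

Let $G_1$ be $D$ with $E_u\leftrightarrow E_v$ added for each edge $uv$ of $\Gamma$. Choose any set $R$ with one vertex from each class. Let $G_2$ be $G_1$ with $A_v\leftrightarrow Y_j$ added for $v\in R$. The input consists of their CPAGs. We show that $X\Rightarrow W$ is entailed iff there is no multicolored clique.

If there is such a clique $R'$, define $G_1',G_2'$ in the same way from $R'$, but replace the following arcs by bidirected edges:

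* $X\to W$, and $X\to E_v$ for $v\in R'$;
* $E_v\to W$ and $A_v\to W$ for $v\notin R'$.

These two graphs have the same arcs, and $X\not\Rightarrow W$ in them.

*The models.* Call a pair *listed* for model 1 if an edge of $G_1$ joins it. For model 2, also list the $q$ pairs $Z_jY_j$. Listed pairs are inseparable in $G_i$ and $G_i'$, the extra ones because of the inducing paths $Z_j\to A_v\leftrightarrow Y_j$.

We claim that in neither graph is an unlisted pair joined by a collider path within its ancestors in $D$. The nodes $U,U'$ have no arrowheads, and $W,Y_j$ have no children in $D$, so none of them can be an inner node.

* If $Z_j$ is inner, the ends are $U,U'$. But $Z_j$ is an ancestor of neither.
* If $A_v$ is inner, its neighbors on the path are the ends. They are among $E_v$, $Z_j$ and at most one of $Y_j,W$, where $Y_j$ occurs only in model 2. The only unlisted pair is $E_v,Z_j$, and $A_v$ is an ancestor of neither.
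* Otherwise the inner nodes are among $X$ and the $E_v$, and the ends among $U,X,W$ and the $E_v$. The unlisted pair $U,X$ has no other ancestors. For an unlisted pair $E_u,E_v$, the path must be $E_u\leftrightarrow X\leftrightarrow E_v$. This puts two nonadjacent vertices in $R'$.

This proves the claim. By (F2), the listed pairs are exactly the adjacent ones, and every other pair has a common separating set in $G_i$ and $G_i'$. By (F3) these graphs have the same model. So a clique gives a solution with $X\not\Rightarrow W$. The unshared edges are the $q$ edges $Z_jY_j$, and they are ambiguous because $Z_j\to A_v\to Y_j$ in $D$. Thus $m=q$.

*The solutions.* Consider any solution. The unshielded colliders $U-Z_j-U'$ and $U-E_v-X$ show that neither $Z_j$ nor $E_v$ causes $U$. The unshielded noncolliders $U-Z_j-Y_j$ and $U-E_v-A_v$ then give $Z_j\Rightarrow Y_j$ and $E_v\Rightarrow A_v$.

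Work in the solution's graph for model 2. An inducing path between $U$ and $Z_j$ is into $Z_j$. Since $U,Y_j$ are nonadjacent, Lemma 1(b) shows that an inducing path between $Z_j$ and $Y_j$ is out of $Z_j$. By model 1 it is not a single arc. By Lemma 1(a), its second node is a common neighbor of $Z_j$ and $Y_j$, and hence some $A_{v_j}$ with $v_j$ in class $j$. Moreover, $A_{v_j}\Rightarrow Y_j$, and they are joined by an inducing path into $A_{v_j}$.

The node $W$ is adjacent to $A_{v_j}$ but not to $Y_j$. Lemma 1 therefore forces $A_{v_j}\Rightarrow W$, and so $E_{v_j}\Rightarrow W$.

If there is no multicolored clique, some $v_j,v_l$ with $j\neq l$ are nonadjacent in $\Gamma$. Then $E_{v_j}-X-E_{v_l}$ is an unshielded noncollider, so $X$ causes one of its ends and hence $W$. As $n=O(|\Gamma|)$, the theorem follows. ∎

## 8 Discussion

For experiments on a common set of variables, every entailed causal and noncausal relation can be found in time $f(m)\,n^{m+O(1)}k^{O(1)}$. Under ETH, the exponent of $n$ cannot be made sublinear in $m$. The parameter $m$ can be read off the CPAGs in advance, and for each relation that is not entailed the algorithm supplies a counterexample.

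Arbitrary noncausal background knowledge is not covered. Wang and Zhou (2026) show that it makes complete inference hard already for a single model, where $m=0$.

Our results assume exact models, acyclicity and no selection bias, and they concern ancestral relations rather than direct links. The algorithm has not been implemented, and we do not claim that the factor $2^{4m^2}$ is optimal. Extending the bound to experiments that observe different variables remains open here.
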